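# When is the Poisson normalizer unique? Rigidity and counterexamples for Langevin averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moderate-deviation theorems for Langevin time averages normalize by the averaged squared gradient of a Poisson solution. We ask whether Gaussian tails force this choice. We study stochastic gradient Langevin dynamics with weakly dissipative drift, sub-Gaussian gradient noise, horizon $T$ and step size $\eta\le T^{-5}$, and allow any bounded nonnegative Lipschitz function as normalizer. Below the scale $\sqrt T$, its range of relative Gaussian tail accuracy is precisely $o(T^{1/2-1/k})$ for some $k\in\{2,3,\dots,\infty\}$. In every gradient model, each finite $k\ge3$ occurs. In dimension one, if the observable equals its mean at only one point, the Poisson normalizer is the only one with $k=\infty$. In that case, uniformly bounded and uniformly Lipschitz deterministic approximations must converge to it if they preserve every range $T^a$ with $a<1/2$. Uniqueness can fail when the observable equals its mean at two points, and it can fail in the plane for a linear observable and a nongradient drift. We also construct a nonlinear scalar model in which a constant attains the full range although the Poisson normalizer is nonconstant.

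**Contents**

1. Introduction
2. Model and main results
3. Exponential tilting and the range of a normalizer
4. Rigidity in one dimension
5. Polynomial structure of exact normalizers
6. Examples and the boundary of uniqueness

A. Comparison of the chain with the diffusion

## 1 Introduction

Average an observable $h$ along stochastic gradient Langevin dynamics (SGLD) up to time $T$, and subtract the invariant mean $\theta$ of the underlying diffusion. To obtain an approximately normal statistic, divide by the square root of the time average of a second function $v$. The standard choice is $v_P=|\nabla f|^2$, where $f$ solves the Poisson equation for $h$. This function is expensive to compute, and the central limit theorem uses only its invariant mean. Do the Gaussian tails of the statistic determine the whole function?

The tails are governed by the principal eigenvalue $\Lambda_v(\lambda)$ of $L+\lambda(h-\theta)-\lambda^2v/2$, where $L$ is the diffusion generator. For $v=v_P$ this operator annihilates $e^{-\lambda f}$, so the eigenvalue vanishes identically. Our question is therefore an inverse spectral problem: find all $v$ with $\Lambda_v\equiv0$.

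Theorem 2.3 solves it in dimension one when $h-\theta$ has a single zero, which includes every strictly monotone $h$. The only solution is $v_P$. No fixed power range gives this conclusion: for each $a<1/2$, Theorem 2.2 supplies a different normalizer with Gaussian tails up to $T^a$. Theorem 2.5 shows that a single zero cannot be replaced by two. Theorem 2.6 allows any number of zeros, provided $h-\theta$ has opposite signs near the two ends of the line, and characterizes the positive $C^1$ solutions.

For the Euler–Maruyama scheme with $T\asymp\eta^{-1}$ and normalizer $v_P$, Lu, Tan, and Xu [LTX22] obtained the range $o(T^{1/6})$, and Fan, Hu, and Xu [FHX24] obtained $o(T^{1/4})$. Dai, Fan, and Lu [DFL26] treated SGLD. Sun [Sun26] reached $r=o((T/\log T)^{1/4})$ for SGLD and showed that computing the averaged normalizer to relative error $o(r^{-2})$ suffices. These are sufficiency results, and we know of no earlier converse that identifies the normalizer. Our steps are much smaller than theirs, so our results do not contain theirs. The small step serves only to separate the effect of the normalizer from discretization.

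The range criterion in Theorem 2.2(i) follows established ideas. Its exponents are those of the Linnik zones [IL71]. Mykland [Myk99] showed that the large deviations of a signed root statistic are governed by the first Bartlett identity that fails, and our statistic is the signed root of a quadratic criterion. We prove the form we need by Nagaev's spectral method; compare [KM05]. The main contributions are Theorems 2.3, 2.5 and 2.6.

To prove rigidity, we continue the eigenvalue equation to complex $\lambda$ and evaluate a flux at the zero of $h-\theta$. The right half-line makes this flux positive when $\operatorname{Re}\lambda\le0$, and the left half-line does so when $\operatorname{Re}\lambda\ge0$. This forces the Weyl function to be linear. A Phragmén–Lindelöf argument, in the spirit of Bennewitz [Ben01], then identifies the eigenfunctions.

Inverse problems for operators quadratic in the spectral parameter have been studied from scattering data [JJ76] and from discrete spectra [HP12]. Here every complex number is an eigenvalue. Our scalar counterexamples use eigenfunctions of the form polynomial times exponential, an idea due to Bargmann [Bar49]. Their two complex zeros move along looping curves, chosen to make the drift dissipative.

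Section 2 states the results. Section 3 relates the tails to $\Lambda_v$, Sections 4 and 5 treat the inverse problem, and Section 6 gives the examples. Appendix A compares SGLD with the diffusion.

## 2 Model and main results

### 2.1 Dynamics and assumptions

Fix $x_0\in\mathbb R^d$ and let
$$X_{n+1}=X_n+\eta b(X_n)+\eta Z(X_n,\zeta_{n+1})+\sqrt\eta\,\xi_{n+1},\qquad X_0=x_0.$$
The sequences $(\xi_n)$ and $(\zeta_n)$ are i.i.d. and mutually independent, $\xi_n$ is standard Gaussian, and $Z$ is measurable. Noise intensity $\delta>0$ reduces to this case by rescaling space.

**Assumption 2.1.** *There are constants $c_1,c_2,K>0$ such that:*

*(i) $b\in C^2$ has bounded first and second derivatives, and $\langle b(x)-b(y),x-y\rangle\le-c_1|x-y|^2+c_2$;*

*(ii) $\mathbb EZ(x,\zeta)=0$ and $\mathbb Ee^{t\cdot Z(x,\zeta)}\le\exp\{K^2(1+|x|^2)|t|^2/2\}$ for all $x,t$;*

*(iii) $h\in C^1$ is nonconstant and has bounded gradient.*

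This assumption is in force throughout. All limits for the chain are taken along a sequence with
$$T=m\eta\to\infty,\qquad\eta\le T^{-5}.\tag{1}$$
The exponent $5$ has not been optimized.

The diffusion $d\mathsf X_t=b(\mathsf X_t)dt+d\mathsf B_t$ has generator $L=\frac12\Delta+b\cdot\nabla$ and an invariant law $\pi$ with positive density $\rho$. Put $\theta=\pi h$. By [Sun26, Lemma A.2], applied with $N=2$ and no multiplicative noise, the equation $Lf=h-\theta$ has a Lipschitz $C^2$ solution. It is unique up to a constant and has bounded Hessian. Set
$$v_P=|\nabla f|^2,\qquad\sigma^2=\pi v_P>0.$$

### 2.2 Normalizers and their order

Let $\mathcal V_B$ be the class of functions with $0\le v\le B$ and $\operatorname{Lip}(v)\le B$. A *normalizer* is a member of some $\mathcal V_B$. Define
$$S_m=\eta\sum_{n<m}\{h(X_n)-\theta\},\qquad V_m=\eta\sum_{n<m}v(X_n),\qquad W_m(v)=\frac{S_m}{\sqrt{V_m}}.$$
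We read $\{W_m(v)>x\}$ as $\{S_m>x\sqrt{V_m}\}$. The statistic is *Gaussian up to $r$* if
$$\sup_{0\le x\le r}\left|\frac{\mathbb P(W_m(v)>x)}{\overline\Phi(x)}-1\right|\longrightarrow0,\qquad\overline\Phi=1-\Phi.$$
Lower tails are covered by replacing $h$ with $-h$.

By Lemma 3.1 below, the function
$$\Lambda_v(\lambda)=\lim_{t\to\infty}\frac1t\log\mathbb E\exp\int_0^t\Big\{\lambda(h-\theta)-\frac{\lambda^2}2v\Big\}(\mathsf X_s)\,ds\tag{2}$$
exists, is analytic near zero, and is $O(\lambda^2)$. Let $k(v)\in\{2,3,\dots,\infty\}$ be the order of its zero at the origin. We call $v$ *exact* if $k(v)=\infty$. Exactness involves only the diffusion, and it is tied to the equation
$$L\psi+\lambda(h-\theta)\psi-\tfrac12\lambda^2v\psi=0.\tag{3}$$

### 2.3 Ranges, rigidity and nonuniqueness

**Theorem 2.2** (Range of a normalizer)**.** *Assume (1).*

*(i) Let $v$ be a normalizer, and let $r\to\infty$ with $r=o(\sqrt T)$. Then $W_m(v)$ is Gaussian up to $r$ if and only if $r=o(T^{1/2-1/k(v)})$. The Poisson normalizer is exact.*

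*(ii) If $b$ is a gradient, then for every integer $k\ge3$ there is a normalizer $v$ with $k(v)=k$ and $v-v_P$ compactly supported.*

Thus the exact normalizers are those with Gaussian tails on the full range $o(\sqrt T)$.

**Theorem 2.3** (Rigidity)**.** *Let $d=1$, and suppose that $h(x)=\theta$ has exactly one solution.*

*(i) The only exact normalizer is $v_P$.*

*(ii) Assume (1), fix $B$, and let $v_T\in\mathcal V_B$ be deterministic. If $W_m(v_T)$ is Gaussian up to $T^a$ for every $a<1/2$, then $v_T\to v_P$ locally uniformly.*

**Corollary 2.4** (Constant normalization)**.** *Under the hypotheses of Theorem 2.3, some constant is exact if and only if $h-\theta$ is a multiple of $b$. For $h(x)=x$, this characterizes the Ornstein–Uhlenbeck processes.*

*Proof.* By Theorems 2.2(i) and 2.3(i), some constant is exact precisely when $f'$ is constant. This holds precisely when $h-\theta$ is a multiple of $Lx=b$. □

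**Theorem 2.5** (Nonuniqueness)**.** *Each of the following occurs in a model satisfying Assumption 2.1, with $b$ and $h$ smooth and all their derivatives of positive order bounded.*

*(i) $d=1$, the equation $h(x)=\theta$ has exactly two solutions, and some $v\ne v_P$ is exact.*

*(ii) $d=1$, the constant $1$ is exact, and $v_P$ is nonconstant.*

*(iii) $d=2$, $h(x)=x_1$, the drift is strongly dissipative, and some $v\ne v_P$ is exact.*

**Theorem 2.6** (Polynomial structure)**.** *Let $d=1$, and suppose that $x\{h(x)-\theta\}\ge0$ for all large $|x|$. Let $v\in C^1$ be a normalizer without zeros. Then $v$ is exact if and only if there are an integer $N\ge0$ and functions $p_1,\dots,p_N\in C^2$ such that, for all small real $\lambda$,*
$$\psi_\lambda(x)=\Big\{1+\sum_{i=1}^Np_i(x)\lambda^i\Big\}\exp\Big(\lambda\int_0^x\sqrt v\Big)\tag{4}$$
*solves (3) and satisfies $\psi_\lambda,\psi_\lambda'\in L^2(\pi)$.*

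If $N=0$, differentiating (3) at $\lambda=0$ gives $v=v_P$. The example in Theorem 2.5(ii) has $N=2$. We do not classify exact normalizers in dimensions $d\ge2$.

From now on we subtract a constant from $h$, so that $\theta=0$.

## 3 Exponential tilting and the range of a normalizer

Constants in this section are uniform over $v\in\mathcal V_B$. Write
$$S=\int_0^Th(\mathsf X_t)\,dt,\qquad V=\int_0^Tv(\mathsf X_t)\,dt.$$

### 3.1 The joint generating function

Let $\Gamma(x)=e^{\alpha|x|^2}$. For small $\alpha>0$, dissipativity gives
$$L\Gamma\le(C-c|x|^2)\Gamma.\tag{5}$$
The same holds for $\Gamma^2$, so $\Gamma\in L^2(\pi)$. Let $\mathcal B$ be the space of measurable $\phi$ with $\sup|\phi|/\Gamma<\infty$. For continuous $\mathbf g:\mathbb R^d\to\mathbb R^l$ with $|\mathbf g(x)|\le A(1+|x|)$, define
$$\mathcal K_t^z\phi(x)=\mathbb E_x\Big[\exp\Big(z\cdot\int_0^t\mathbf g(\mathsf X_s)ds\Big)\phi(\mathsf X_t)\Big],\qquad z\in\mathbb C^l.$$

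**Lemma 3.1** (Analytic expansion)**.** *On a ball about zero there are analytic functions $\Lambda$ and $R_T$ such that, for large $T$,*
$$\mathcal K_T^z1(x_0)=e^{T\Lambda(z)+R_T(z)},\qquad|\Lambda(z)|+|R_T(z)|\le C|z|,\qquad\nabla\Lambda(0)=\pi\mathbf g.\tag{6}$$
*The ball and the constants depend on $\mathbf g$ only through $A$ and $l$. The expansion also holds for initial law $\pi$, with the same $\Lambda$. The number $e^{\Lambda(z)}$ is a simple eigenvalue of $\mathcal K_1^z$ on $\mathcal B$, and it is the only spectral value in a fixed neighborhood of $1$.*

*Proof.* By (5),
$$\mathbb E_x\big[e^{c\int_0^t|\mathsf X_s|^2ds}\,\Gamma(\mathsf X_t)\big]\le e^{Ct}\Gamma(x).$$
Hence $z\mapsto\mathcal K_t^z$ is analytic and uniformly bounded in operator norm for $|z|\le1$ and $t\le1$. In particular $\|\mathcal K_t^z-\mathcal K_t^0\|\le C|z|$.

The diffusion has a positive continuous transition density. Together with (5), this gives $\mathcal K_1^0$ a spectral gap on $\mathcal B$ [MT09, Theorem 16.0.1]. Perturbation of a simple eigenvalue [Kat95, Chapter VII] yields $e^{\Lambda(z)}$ and an analytic rank-one projection $\Pi_z$. For $T=n+t$ with $n$ an integer and $0\le t<1$,
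$$\mathcal K_T^z1=e^{n\Lambda(z)}\{\Pi_z\mathcal K_t^z1+O(q^n)\},\qquad\Pi_z\mathcal K_t^z1=1+O(|z|)$$
in $\mathcal B$, where $q<1$. Evaluate at $x_0$ or integrate against $\pi$, and take logarithms. The remainder $R_T$ is bounded and vanishes at zero, so Schwarz's lemma gives the bound in (6). Differentiating the stationary version at zero gives $\nabla\Lambda(0)=\pi\mathbf g$. □

Unless stated otherwise we take $\mathbf g=(h,v)$, so that $\Lambda_v(\lambda)=\Lambda(\lambda,-\lambda^2/2)$.

**Lemma 3.2** (A test for exactness)**.** *Suppose that for every small real $\lambda$, equation (3) has a nonzero $C^2$ solution with $|\psi(x)|\le Ce^{C|x|}$. Then $v$ is exact.*

*Proof.* By Itô's formula, $\psi(\mathsf X_t)\exp\int_0^t(\lambda h-\lambda^2v/2)(\mathsf X_s)ds$ is a local martingale. It is a martingale on $[0,1]$ because $\sup_{t\le1}|\mathsf X_t|$ has Gaussian tails. Thus $\psi\in\mathcal B$ is an eigenfunction with eigenvalue $1$, and Lemma 3.1 gives $\Lambda_v(\lambda)=0$. □

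Taking $\psi=e^{-\lambda f}$ shows that $v_P$ is exact. Since $\Lambda(z_1,0)$ does not depend on $v$, it follows that
$$\partial_1^2\Lambda(0)=\sigma^2,\qquad\Lambda_v(\lambda)=\tfrac12(\sigma^2-\pi v)\lambda^2+O(\lambda^3).\tag{7}$$
By (6), $S/\sqrt T$ converges in law to $N(0,\sigma^2)$, and $V/T-\pi v\to0$ in probability. Lemma A.1 transfers both facts to the chain. If $v_T\in\mathcal V_B$ and $\pi v_T\to\nu$ along a subsequence, then $\mathbb P(W_m(v_T)>1)\to\overline\Phi(\sqrt\nu/\sigma)$ along it. Consequently,
$$W_m(v_T)\text{ Gaussian up to }1\quad\Longrightarrow\quad\pi v_T\to\sigma^2.\tag{8}$$

### 3.2 The tail ratio

Put $\nu_v(\lambda)=\partial_2\Lambda(\lambda,-\lambda^2/2)=\pi v+O(\lambda)$.

**Proposition 3.3** (Tail ratio for a general normalizer)**.** *Assume (1). Let $v=v_T\in\mathcal V_B$ and $\lambda=\lambda_T>0$ satisfy*
$$\pi v\to\sigma^2,\qquad\lambda\to0,\qquad\sqrt T\Lambda_v'(\lambda)\to0.$$
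*Then, at $x=\lambda\sqrt{T\nu_v(\lambda)}$,*
$$\mathbb P(W_m(v)>x)=(1+o(1))\,e^{T\Lambda_v(\lambda)}\,\overline\Phi(x).\tag{9}$$

*Proof.* The right side of (9) is $e^{-o(T)}$, and $x=o(\sqrt T)$. By Lemma A.1 and the inequality $|\sqrt{V_m}-\sqrt V|\le|V_m-V|^{1/2}$, it suffices to prove (9) for the two diffusion events $\{S>x\sqrt V+\iota\}$ with $\iota=\pm1$.

*The tilt.* For small real $z$, let $\mathbb Q_z$ have density proportional to $e^{z_1S+z_2V}$. Write $\nu=\nu_v(\lambda)$ and $\mathbb Q=\mathbb Q_{(\lambda,-\lambda^2/2)}$, and set
$$U=\frac{S-\lambda(V+T\nu)/2}{\sqrt{T\nu}},\qquad Y=\frac{V-T\nu}{\sqrt T},\qquad D=\frac{\iota-\lambda(\sqrt V-\sqrt{T\nu})^2/2}{\sqrt{T\nu}}.$$
The event is $\{U>D\}$, and $xU=\lambda S-\lambda^2V/2-x^2/2$. Hence (6) gives
$$\mathbb P(S>x\sqrt V+\iota)=(1+o(1))\,e^{T\Lambda_v(\lambda)-x^2/2}\,\mathbb E^{\mathbb Q}[e^{-xU};U>D].\tag{10}$$
Moreover $|D|\le C(1+Y^2)/\sqrt T$.

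*Normal approximation.* Apply Cauchy's estimates to (6) and use (7). Uniformly for $z$ in a small fixed ball, the $\mathbb Q_z$-variance of $U$ is bounded above and away from zero. The standardized characteristic function is $\exp\{-t^2/2+O(|t|^3/\sqrt T)\}$ for $|t|\le c\sqrt T$. By Esseen's smoothing inequality, the distribution function of $U$ is within $CT^{-1/2}$ of the normal one with the same mean and variance.

Under $\mathbb Q$ the variance tends to $1$, and the mean is $\{T\Lambda_v'(\lambda)+O(1)\}/\sqrt{T\nu}\to0$. The function $e^{-xu}\mathbf 1_{u>0}$ has total variation at most two, and $e^{x^2/2}\overline\Phi(x)\asymp(1+x)^{-1}\gg T^{-1/2}$. Therefore
$$\mathbb E^{\mathbb Q}[e^{-xU};U>0]=(1+o(1))\,e^{x^2/2}\,\overline\Phi(x).\tag{11}$$

*The curved boundary.* We have $|Y|\le C\sqrt T$. For $0\le y\le C\sqrt T$, tilt $\mathbb Q$ further by $e^{\pm tY}$, where $t$ is a small fixed multiple of $y$. The resulting law is a $\mathbb Q_z$ with $z$ in the ball above, and (6) gives $\mathbb E^{\mathbb Q}e^{\pm tY}\le Ce^{Ct^2}$. Thus, for every interval $J$,
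$$\mathbb Q(U\in J,\ |Y|\ge y)\le Ce^{-cy^2}(|J|+T^{-1/2}).$$
On $\{n-1\le|Y|<n\}$, the events $\{U>D\}$ and $\{U>0\}$ differ only if $|U|\le Cn^2/\sqrt T$. The expectations in (10) and (11) therefore differ by at most
$$CT^{-1/2}\sum_{n\ge1}n^2e^{C\lambda n^2-c(n-1)^2}=O(T^{-1/2}).$$
This proves (9). □

### 3.3 Proof of the range theorem

*Proof of Theorem 2.2.* (i) Put $k=k(v)$. The case $k=2$ follows from (7) and (8). Let $k\ge3$. Every sequence $x\in(0,r]$ can be written as $\lambda\sqrt{T\nu_v(\lambda)}$ with $\lambda\sim x/(\sigma\sqrt T)$.

If $r=o(T^{1/2-1/k})$, then $T\Lambda_v(\lambda)\to0$ and $\sqrt T\Lambda_v'(\lambda)\to0$, so the ratio tends to one by (9). Right continuity covers $x=0$. Otherwise $k$ is finite, and along a subsequence we may take $\lambda=cT^{-1/k}$ with $c>0$ small. Proposition 3.3 still applies, and the ratio tends to $\exp\{c^k\Lambda_v^{(k)}(0)/k!\}\ne1$.

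(ii) For a gradient drift, the Feynman–Kac semigroup with potential $\lambda h-\lambda^2v_P/2$ is symmetric in $L^2(\pi)$, and it fixes $e^{-\lambda f}$. First-order perturbation of its eigenvalue gives, for bounded continuous $w$,
$$\frac d{dt}\Big|_{t=0}\Lambda_{v_P+tw}(\lambda)=-\frac{\lambda^2}2\,\frac{\pi(we^{-2\lambda f})}{\pi(e^{-2\lambda f})}.\tag{12}$$
Choose a nonzero $\chi\ge0$ in $C_c^\infty$, supported where $\nabla f\ne0$. Map each polynomial $p$ of degree at most $k-2$ to the coefficients of $\lambda^2,\dots,\lambda^k$ in $\Lambda_{v_P+\chi p(f)}$. This map sends zero to zero. It is smooth by Lemma 3.1 with $\mathbf g=(h,v_P,\chi,\chi f,\dots,\chi f^{k-2})$.

Suppose its derivative at zero annihilates $p$. Then (12) gives $\pi(\chi p(f)f^i)=0$ for $0\le i\le k-2$. Hence $\pi(\chi p(f)^2)=0$, and $p=0$ because $f$ takes an interval of values on $\{\chi>0\}$. By the inverse function theorem, $(0,\dots,0,\epsilon)$ is attained for small $\epsilon\ne0$. The corresponding $v_P+\chi p(f)$ is nonnegative and has order $k$. □

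## 4 Rigidity in one dimension

### 4.1 Complex parameters and the flux

In this section and the next, $d=1$ and $\rho'=2b\rho$. Equation (3) becomes
$$(\rho u')'=\rho(\lambda^2v-2\lambda h)u.\tag{13}$$
Let $\mathcal H$ be the Hilbert space with squared norm $\pi(|u|^2+|u'|^2)$, and put $G(x)=\int_0^x\sqrt v$.

**Lemma 4.1** (Continuation of the eigenfunctions)**.** *A normalizer is exact if and only if (13) has a nonzero solution in $\mathcal H$ for all small real $\lambda$. In that case there are a closed discrete set $\mathcal D\subset\mathbb C\setminus\{0\}$ and a meromorphic function $M$, with poles in $\mathcal D$ and $M(0)=0$, such that the solution of (13) with*
$$u_\lambda(0)=1,\qquad u_\lambda'(0)=M(\lambda)$$
*belongs to $\mathcal H$ for every $\lambda\notin\mathcal D$. If $h\ge0$ on $[0,\infty)$, then $\mathcal D$ contains no negative number.*

*Proof.* Integrate $(x|u|^2\rho)'$ for $u\in C_c^\infty$ and use $xb(x)\le C-cx^2$. This gives $\pi(x^2|u|^2)\le C\|u\|_{\mathcal H}^2$, which extends to $\mathcal H$ by density. So $\mathcal H$ embeds compactly in $L^2((1+|x|)\pi)$. The form
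$$\mathfrak a_\lambda(u,\phi)=\pi\{u'\bar\phi'+(\lambda^2v-2\lambda h)u\bar\phi\}$$
is therefore represented on $\mathcal H$ by $I+C(\lambda)$, where $C(\lambda)$ is compact and polynomial in $\lambda$.

For real $\lambda$, the form $\mathfrak a_\lambda/2$ defines a self-adjoint operator $H_\lambda$ on $L^2(\pi)$ with compact resolvent. For small $\lambda$ it has exactly one eigenvalue near zero. This eigenvalue is $-\Lambda_v(\lambda)$, because $\mathcal B\subset L^2(\pi)$ and $e^{-H_\lambda}$ extends $\mathcal K_1^{(\lambda,-\lambda^2/2)}$ by the Feynman–Kac formula. This proves the first assertion.

The analytic Fredholm theorem [RS80, Theorem VI.14] says that $I+C(\lambda)$ either has a nontrivial kernel for every $\lambda\in\mathbb C$, or is invertible off a discrete set with meromorphic inverse. Exactness forces the first alternative.

Now restrict the form to the subspace $\mathcal H_+$ of functions vanishing on $(-\infty,0]$. Its kernel at $\lambda=0$ is trivial, so the second alternative holds there. Call the exceptional set $\mathcal D$. For $\lambda\notin\mathcal D$, equation (13) on $[0,\infty)$ has a unique solution $u_\lambda\in1+\mathcal H_+$, and it is meromorphic in $\lambda$. So is
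$$M(\lambda)=u_\lambda'(0+)=-\rho(0)^{-1}\int_0^\infty(\lambda^2v-2\lambda h)u_\lambda\rho.$$
For $\lambda\notin\mathcal D$, a nonzero solution in $\mathcal H$ cannot vanish at $0$. After normalization it therefore extends $u_\lambda$ to the line.

Finally, if $h\ge0$ on $[0,\infty)$ and $\lambda<0$, then $\mathfrak a_\lambda(u,u)\ge\pi|u'|^2$ on $\mathcal H_+$. Hence $\lambda\notin\mathcal D$. □

For $\lambda\notin\mathcal D\cup\{0\}$, write $u=u_\lambda$ and $j=\rho u'/\lambda$. Then
$$u'=\lambda j/\rho,\qquad j'=\rho(\lambda v-2h)u.\tag{14}$$
The *flux* $F=\operatorname{Re}(j\bar u)$ satisfies
$$F'=-2\rho h|u|^2+(\operatorname{Re}\lambda)\big(\rho v|u|^2+|j|^2/\rho\big),\qquad F(\pm\infty)=0.\tag{15}$$
The limits vanish because $F$ and $F'$ are both integrable.

### 4.2 Uniqueness of the exact normalizer

*Proof of Theorem 2.3(i).* Since $\pi h=0$, the function $h$ changes sign at its only zero. After a translation, and a change of sign of $h$ and $\lambda$ if necessary, we have $xh(x)>0$ for $x\ne0$. Let $v$ be exact.

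*The Weyl function is linear.* If $\operatorname{Re}\lambda\le0$, integrating (15) over $[0,\infty)$ gives $F(0)>0$. If $\operatorname{Re}\lambda\ge0$, integrating over $(-\infty,0]$ gives the same inequality. Thus the meromorphic function $j(0)=\rho(0)M(\lambda)/\lambda$ has positive real part off a discrete set. Liouville's theorem, applied to $1/(1+j(0))$, shows that it is a constant $c_0$. It is real for real $\lambda$, so $c_0>0$.

The initial data in (14) are therefore independent of $\lambda$, and $u_\lambda(x)$ is entire in $\lambda$. Fix $R>0$. We estimate $u_\lambda e^{-\lambda G}$ on $[0,R]$.

*The imaginary axis.* By (15) and continuity in $\lambda$,
$$2\int_0^R|u_\lambda|^2h\rho\le c_0,\qquad\lambda\in i\mathbb R.\tag{16}$$

*Exponential type.* Given $\epsilon>0$, choose $\kappa\in C^1[0,R]$ with $\rho\sqrt v<\kappa\le\rho(\sqrt v+\epsilon)$. Put $\mathcal E=\kappa|u|^2+|j|^2/\kappa$. Since $2|uj|\le\mathcal E$ and $\rho v/\kappa\le\kappa/\rho$, system (14) gives
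$$\mathcal E'\le(2|\lambda|\kappa/\rho+C_\epsilon)\,\mathcal E.$$
Hence
$$|u_\lambda(x)|\le C_\epsilon e^{|\lambda|(G(x)+\epsilon R)},\qquad\lambda\in\mathbb C,\quad0\le x\le R.\tag{17}$$

*The negative axis.* For $\lambda<0$, equation (15) gives $ju>0$ on $[0,\infty)$. Thus $u>0$, and $n=j/u$ is a positive solution of
$$n'=\lambda(\rho v-n^2/\rho)-2\rho h.$$
Fix $x\ge0$ and $0<\beta<\rho(x)\sqrt{v(x)}$. On a short interval to the right of $x$ we have $\rho v-\beta^2/\rho\ge c>0$, so $n'\le-c|\lambda|$ wherever $n\le\beta$. If $n(x)\le\beta$ and $|\lambda|$ is large, then $n$ reaches zero in that interval, which is impossible. Therefore $\liminf_{\lambda\to-\infty}n\ge\rho\sqrt v$ pointwise. Dominated convergence gives
$$\sup_{[0,R]}\log(u_\lambda e^{-\lambda G})\le|\lambda|\int_0^R(\sqrt v-n/\rho)_+=o(|\lambda|),\qquad\lambda\to-\infty.\tag{18}$$

*Identification of $v$.* For continuous $\phi$, consider the entire function
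$$E(\lambda)=\int_0^Ru_\lambda e^{-\lambda G}\phi\,h\rho.$$
It has exponential type by (17) and is bounded on the imaginary axis by (16). By (17) and (18), it is at most $e^{o(|\lambda|)}$ along both real half-axes. The Phragmén–Lindelöf theorem [Boa54, Theorem 6.2.4] states that a function with these three properties is bounded in each of the two half-planes. So $E$ is constant, and $u_0=1$ gives $E=\int_0^R\phi h\rho$.

Since $\phi$ and $R$ are arbitrary, $u_\lambda=e^{\lambda G}$ on $[0,\infty)$. Substitution in (14) yields
$$(\rho\sqrt v)'=-2\rho h=-(\rho f')'.$$
The function $\rho(\sqrt v+f')$ tends to zero at infinity, so $\sqrt v=-f'$ on $[0,\infty)$. Apply this conclusion to the reflected data $-b(-x)$, $-h(-x)$, $v(-x)$ to cover the other half-line. Thus $v=v_P$. □

### 4.3 Convergence of approximate normalizers

*Proof of Theorem 2.3(ii).* Write $\Lambda_{v_T}(\lambda)=\sum_{i\ge2}\gamma_{i,T}\lambda^i$. These functions are uniformly bounded on a fixed disc, and $\gamma_{2,T}\to0$ by (7) and (8).

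Fix $k\ge3$ and put $\epsilon_T=T^{-1/(k+1)}$. Let $\lambda_T$ be the largest number in $[0,\epsilon_T]$ such that $T|\Lambda_{v_T}|\le1$ on $[0,\lambda_T]$. Since $\gamma_{2,T}\to0$, we have $\sqrt T\lambda_T\to\infty$.

The Taylor polynomial of degree $k$ is $O(1/T)$ on $[0,\lambda_T]$. Equivalence of norms on polynomials of that degree gives
$$|\gamma_{i,T}|\lambda_T^i\le\frac{C_k}T\quad(i\le k),\qquad|\Lambda_{v_T}'(\lambda_T)|\le\frac{C_k}{T\lambda_T}.$$
Proposition 3.3 therefore applies at $\lambda_T$, with $x=O(T^{1/2-1/(k+1)})$. The hypothesis forces $T\Lambda_{v_T}(\lambda_T)\to0$. By maximality, $\lambda_T=\epsilon_T$ eventually, and then $|\gamma_{i,T}|\le C_k\epsilon_T$ for $i\le k$. So every Taylor coefficient tends to zero.

By the Arzelà–Ascoli theorem, every subsequence of $(v_T)$ has a further subsequence converging locally uniformly to some $v\in\mathcal V_B$. By (6), the limit (2) is uniform over $\mathcal V_B$, while each finite-time expectation converges by dominated convergence. Hence $\Lambda_{v_T}\to\Lambda_v$ for small real $\lambda$, and Vitali's theorem gives convergence of the coefficients. Thus $v$ is exact, and $v=v_P$ by part (i). □

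## 5 Polynomial structure of exact normalizers

When $h$ has several zeros, (15) controls the sign of the flux only far from the origin. We carry this control inward for large $|\lambda|$ and conclude that $M$ is rational.

*Proof of Theorem 2.6.* Sufficiency follows from Lemma 4.1. Conversely, let $v$ be exact. Take $R$ so large that $xh(x)\ge0$ for $|x|\ge R$. Put $\kappa=\rho\sqrt v$ and $\chi=h/\sqrt v$, and for $\lambda\notin\mathcal D\cup\{0\}$ define
$$A_\pm=\Big(\sqrt\kappa\,u\pm\frac j{\sqrt\kappa}\Big)\exp\Big(-\lambda G+\int_0^x\chi\Big),\qquad q_\pm=\frac{\kappa'}{2\kappa}\mp\chi.$$
System (14) becomes
$$A_+'=q_+A_-,\qquad A_-'=-2(\lambda\sqrt v-\chi)A_-+q_-A_+,$$
and $|A_+|^2-|A_-|^2$ has the sign of $F$.

Suppose $\operatorname{Re}\lambda\ge0$. Then (15) gives $|A_-(-R)|\le|A_+(-R)|$, and in particular $A_+(-R)\ne0$. For $-R\le s\le x\le R$, set
$$E(x,s)=\exp\Big\{-2\int_s^x(\lambda\sqrt v-\chi)\Big\},\qquad J(x,s)=\int_s^xq_+(y)E(y,s)\,dy.$$
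Variation of constants yields
$$A_-(x)=E(x,-R)A_-(-R)+\int_{-R}^xE(x,s)q_-(s)A_+(s)\,ds,$$
$$A_+(x)=A_+(-R)+J(x,-R)A_-(-R)+\int_{-R}^xJ(x,s)q_-(s)A_+(s)\,ds.$$
The kernel $E$ is bounded uniformly in $\lambda$. Also $\sup|J|\to0$ as $|\lambda|\to\infty$ in the half-plane: approximate $q_+/\sqrt v$ uniformly by a $C^1$ function and integrate by parts. Therefore $A_+=(1+o(1))A_+(-R)$ and $|A_-|\le C|A_+(-R)|$, uniformly on $[-R,R]$.

For $\operatorname{Re}\lambda\le0$, the same argument runs leftward from $R$. In both cases,
$$\sup_{[-R,R]}(|A_+|+|A_-|)\le C_R|A_+(0)|\qquad\text{for large }|\lambda|,\ \lambda\notin\mathcal D.\tag{19}$$
Thus the meromorphic function
$$\frac{A_-(0)}{A_+(0)}=\frac{\lambda\sqrt{v(0)}-M(\lambda)}{\lambda\sqrt{v(0)}+M(\lambda)}$$
is bounded near infinity. It is therefore rational, and so is $M$.

Write $M=Q_1/Q$ with polynomials $Q_1,Q$ and $Q(0)=1$. Then $Q(\lambda)u_\lambda(x)e^{-\lambda G(x)}$ is entire in $\lambda$ and equals $1$ at zero. By (19), it is $O(|Q|+|Q_1|)$ at infinity for each $x$. It is therefore a polynomial in $\lambda$ whose degree is bounded independently of $x$. Taking $\psi_\lambda=Q(\lambda)u_\lambda$ proves (4). □

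## 6 Examples and the boundary of uniqueness

### 6.1 Eigenfunctions with two complex zeros

**Proposition 6.1** (A prescribed exact normalizer)**.** *Let $g:\mathbb R\to[-1,1]$ be smooth and equal to $1$ or $-1$ near each end of the line. There is a model satisfying Assumption 2.1, with $b,h$ smooth and all their derivatives of positive order bounded, in which $\theta=0$, the normalizer $g^2$ is exact, and $g^2\ne v_P$.*

*Proof.* Fix $p_0\in\mathbb R$ and a small $\epsilon>0$. Define a curve $z=p+iy$ and an angle $\vartheta$ by
$$z'=se^{i\vartheta},\qquad s=\epsilon(2+g\cos\vartheta),\qquad\vartheta'=-2yg-\frac{p'}y,\tag{20}$$
with $z(0)=p_0+i$ and $\vartheta(0)=0$.

*The curve.* On any fixed compact interval, $y=1+O(\epsilon)$. Consider an end on which $g$ equals $\tau\in\{-1,1\}$. While $y$ is near $1$, the angle is strictly monotone, and
$$\frac{dy}{d\vartheta}=-\frac{s\sin\vartheta}{2\tau y+(s\cos\vartheta)/y}.$$
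The right side is $O(\epsilon)$, and it is odd and $2\pi$-periodic in $\vartheta$. Its solutions near $1$ are therefore symmetric about every multiple of $\pi$, and hence $2\pi$-periodic.

It follows that (20) has a global solution with $y=1+O(\epsilon)$, and that $(y,e^{i\vartheta})$ is periodic in $x$ on each end. There $|\vartheta'|=2+O(\epsilon)$, so over one period $p$ changes by
$$\int_0^{2\pi}\frac{\epsilon(2+\tau\cos\vartheta)\cos\vartheta}{2+O(\epsilon)}\,d\vartheta=\frac{\tau\pi\epsilon}2+O(\epsilon^2).$$
On each end, $pg$ is thus a linear function of positive slope plus a periodic function.

*The model.* Set
$$a=-pg-\tfrac12\{\log(sy)\}',\qquad b=a+2\operatorname{Re}\frac{z'}z,\qquad h=-ag-\tfrac12g'.\tag{21}$$
We have $|z|\ge1/2$, and all derivatives of $z$ are bounded. Hence $b$ and $h$ have bounded derivatives of every positive order. Moreover, $b$ differs by a bounded function from a continuous piecewise linear function with negative slopes. This gives Assumption 2.1(i), and $h$ is unbounded and so nonconstant.

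*The eigenfunctions.* Let
$$\phi_\lambda=(\lambda-z)(\lambda-\bar z)\exp\int_0^x(a+\lambda g).$$
For fixed $x$, the quotient $\phi_\lambda''/\phi_\lambda$ is rational in $\lambda$, with at most simple poles at $z$ and $\bar z$. Its residue at $z$ is
$$-2z'\Big\{a+zg+\frac{z''}{2z'}-\frac{\bar z'}{z-\bar z}\Big\}.$$
The expression in braces has real part $a+pg+s'/(2s)+y'/(2y)$ and imaginary part $yg+\vartheta'/2+p'/(2y)$. These vanish by (21) and (20). The residue at $\bar z$ vanishes by conjugation.

So $\phi_\lambda''/\phi_\lambda$ is a polynomial in $\lambda$. At infinity it equals $\lambda^2g^2+\lambda(g'+2ag)+O(1)$, whence
$$\frac{\phi_\lambda''}{\phi_\lambda}-\frac{\phi_0''}{\phi_0}=\lambda^2g^2-2\lambda h.$$
Since $b=\phi_0'/\phi_0$, for real $\lambda$ the function
$$\psi_\lambda=\frac{\phi_\lambda}{\phi_0}=\Big|1-\frac\lambda z\Big|^2\exp\Big(\lambda\int_0^xg\Big)$$
satisfies $L\psi_\lambda+\lambda h\psi_\lambda-\lambda^2g^2\psi_\lambda/2=0$.

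Differentiating at $\lambda=0$ shows that $Lf=h$ for the Lipschitz function $f=2\operatorname{Re}z^{-1}-\int_0^xg$. Hence $\theta=0$, and $g^2$ is exact by Lemma 3.2. The Poisson normalizer is
$$v_P=\{g-2(\operatorname{Re}z^{-1})'\}^2.$$
As $x\to+\infty$, we have $|g|=1$ and $(\operatorname{Re}z^{-1})'\to0$. If $v_P=g^2$, then $\operatorname{Re}z^{-1}$ would be eventually constant. But it is eventually nonzero and tends to zero. Therefore $v_P\ne g^2$. □

*Proof of Theorem 2.5(i) and (ii).* For (ii), take $g\equiv1$. Then $v_P\to1$ at infinity and $v_P\not\equiv1$.

For (i), take $g=\pm1$ near $\pm\infty$, with a single zero at $0$ and $g'(0)>0$. Changing $p_0$ only translates the curve, so (21) gives $h=h_0+p_0g^2$ with $h_0$ independent of $p_0$. Here $h_0(0)=-g'(0)/2<0$, and $h_0\to+\infty$ at both ends.

Choose a closed interval about $0$ on which $(g^2)''>0$. For large $p_0$, the function $h$ is strictly convex on that interval and positive outside its interior. Since $h(0)<0$, it has exactly two zeros. □

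### 6.2 Time reversal

*Proof of Theorem 2.5(iii).* Let $\rho\propto e^{-|x|^2}$ on $\mathbb R^2$ and $h(x)=x_1$. Choose a nonzero $\chi\in C_c^\infty(\mathbb R^2)$, and set
$$w=\rho^{-1}(-\partial_2\chi,\partial_1\chi),\qquad b_\pm(x)=-x\pm\epsilon w(x).$$
For small $\epsilon$, we have $\langle b_\pm(x)-b_\pm(y),x-y\rangle\le-|x-y|^2/2$.

Since $\operatorname{div}(\rho w)=0$, the two stationary diffusions have density $\rho$ and are time reversals of each other. Time integrals have the same law under both, so by Lemma 3.1 they have the same $\Lambda_v$ for every $v$. If $f_\pm$ are their Poisson solutions, then $|\nabla f_+|^2$ and $|\nabla f_-|^2$ are both exact for $b_+$.

It remains to distinguish them. Let $q$ be a Lipschitz solution of $(\frac12\Delta-x\cdot\nabla)q=w_1$, which exists because $\pi w_1=0$. The generators satisfy
$$L_\pm(-x_1\pm\epsilon q)=x_1+\epsilon^2w\cdot\nabla q.$$
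By synchronous coupling, the Lipschitz constant of a Poisson solution is at most twice that of its right side. Hence
$$|\nabla f_\pm|^2=1\mp2\epsilon\,\partial_1q+O(\epsilon^2).$$
If $\partial_1q$ vanished identically, then $w_1$ would be independent of $x_1$. This is impossible, because $w_1$ is nonzero and compactly supported. So the two normalizers differ for small $\epsilon$. □

## A Comparison of the chain with the diffusion

**Lemma A.1** (Relative comparison)**.** *Assume (1). Uniformly over Borel sets $E$,*
$$\mathbb P\{(X_n)_{n\le m}\in E\}=(1+o(1))\,\mathbb P\{(\mathsf X_{n\eta})_{n\le m}\in E\}+O(e^{-T}).$$
*If $S_m$ and $V_m$ are formed from $(\mathsf X_{n\eta})$ and $v\in\mathcal V_B$, then $|S_m-S|+|V_m-V|\le C/T$ outside an event of probability $O(e^{-T})$.*

*Proof.* Call an event negligible if its probability is $O(e^{-T})$. We compare both laws with the Euler chain, for which $Z=0$. For each pair of laws, it suffices to show that the log-likelihood ratio is $o(1)$ outside an event that is negligible under both.

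*Localization.* Put $R^2=2T/\alpha$ and $s=\eta K^2(1+R^2)$. Then $s\le CT^{-4}$ and $ms^2\le CT^{-2}$. For $|x|\le R$, the centered SGLD increment has sub-Gaussian variance proxy at most $2\eta$. As in [Sun26, Lemma 3.2], Gaussian integration and dissipativity give, for small $\alpha$,
$$\mathbb E_x\Gamma(X_1)\le(1-4\alpha\eta)^{-d/2}\exp\frac{\alpha|x+\eta b(x)|^2}{1-4\alpha\eta}\le\Gamma(x)+C\eta.$$
The final bound also holds for the Euler chain and, by (5), for the sampled diffusion. By optional stopping, each of the three leaves the ball of radius $R$ within $m$ steps with probability at most $CTe^{-2T}$.

*Removing the gradient noise.* Put $N_n=\{X_{n+1}-X_n-\eta b(X_n)\}/\sqrt\eta$. The one-step log-likelihood ratio of SGLD to the Euler chain is
$$\ell_n=\log\mathbb E_\zeta\exp\{\sqrt\eta\,Z(X_n,\zeta)\cdot N_n-\eta|Z(X_n,\zeta)|^2/2\}.$$
Before exit, Jensen's inequality and Assumption 2.1(ii) give $-ds/2\le\ell_n\le s|N_n|^2/2$. Under either law, $N_n$ is conditionally sub-Gaussian with proxy at most $2$. Thus $\mathbb E_ne^{c|\ell_n|/s}\le C$.

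We have $\mathbb E_ne^{\ell_n}=1$ under the Euler law and $\mathbb E_ne^{-\ell_n}=1$ under SGLD. Taylor expansion gives $|\mathbb E_n\ell_n|\le Cs^2$ in both cases, and then
$$\mathbb E_ne^{t\ell_n}\le e^{Ct^2s^2},\qquad1\le|t|\le c/s.$$
Taking $t=\pm T^{3/2}$ shows that the stopped sum of the $\ell_n$ is $O(T^{-1/2})$ outside a negligible event.

*Passing to continuous time.* Interpolate the Euler chain with frozen drift and Brownian noise. Let $\omega$ be the largest displacement of the path within one step. For both this process and the diffusion, localization, Gronwall's inequality and Brownian tail bounds give
$$\omega^2\le C\{\eta^2R^2+\eta(T+\log m)\}\le CT^{-4}$$
outside a negligible event.

By Girsanov's theorem, the log-likelihood ratio has the form $\mathcal M_T\pm\langle\mathcal M\rangle_T/2$ under either law. Here $\mathcal M$ is a continuous martingale with $\langle\mathcal M\rangle_T\le CT\omega^2$. The exponential martingale inequality bounds the log-likelihood ratio by $T^{-1/2}$ in absolute value outside a negligible event. Finally, $|S_m-S|+|V_m-V|\le CT\omega\le C/T$. □
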